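# A Short Proof of the Uniform Convergence of the General Gauss-type Proximal Point Method for Metrically Regular Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a set-valued mapping between Banach spaces that has locally closed graph and is metrically regular with constant $\kappa$ at $(\bar x,\bar y)$. Let the functions $g_k$ vanish at the origin and be $\lambda$-Lipschitz on a common neighborhood of it. We give a short, self-contained proof of the convergence theorem of Alom, Rashid and Dey for the Gauss-type proximal point method applied to $y\in T(x)$. The proof uses one consequence of the definition of metric regularity and two geometric series, and it quotes no perturbation or fixed point theorem. For a step tolerance $\eta>1$, it gives linear convergence of every generated sequence, uniformly for $(x_0,y)$ near $(\bar x,\bar y)$, whenever $(\eta+1)\kappa\lambda<1$. This bound is sharp and is weaker than the original requirement $(\eta+3)\kappa\lambda\le1$.

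**Keywords:** *Generalized equations; metric regularity; proximal point method; semi-local convergence; uniform convergence.*

**Mathematics Subject Classification:** *47H04, 49J53, 65K10.*

## 1 Introduction

Consider two Banach spaces $X$ and $Y$, a set-valued mapping $T:X\rightrightarrows Y$ and a parameter $y\in Y$. The problem is to find $x$ such that

$$y\in T(x). \tag{1.1}$$

The proximal point method goes back to Martinet [1] and Rockafellar [2]. Aragón Artacho, Dontchev and Geoffroy [3] replaced its linear regularizing terms by Lipschitz functions $g_k:X\to Y$ with $g_k(0)=0$. The possible steps from a point $x$ then form the set

$$\mathcal D^k(x):=\{d\in X:\ y\in g_k(d)+T(x+d)\}.$$

For metrically regular $T$ and small Lipschitz constants, they proved that some choice of steps converges locally. Aragón Artacho and Geoffroy [4] made this uniform in $y$. To obtain convergence of every generated sequence, Rashid, Wang and Li [5] and Alom, Rashid and Dey [6, 7] allow only steps that are nearly shortest.

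> **Algorithm 1** (GG-PPA; Algorithm 2 of [7])
>
> Given $\eta\ge1$ and $x_0\in X$, set $x_{k+1}:=x_k+d_k$ for $k=0,1,\dots$, where $d_k$ is any *admissible step*, meaning that
> $$d_k\in\mathcal D^k(x_k),\qquad \|d_k\|\le\eta\operatorname{dist}(0,\mathcal D^k(x_k)).$$

In [7] the algorithm stops when $0\in\mathcal D^k(x_k)$, that is, when $x_k$ solves (1.1). In our formulation the sequence is constant from then on. We call the algorithm *well defined* from $x_0$ if an admissible step exists at every stage, whatever the earlier choices were.

Our aim is a simpler proof of [7, Theorem 3.1], which is Theorem 3.2 below. The only earlier proof known to us is the one in [7]. It establishes metric regularity of the mapping $g_k(\cdot-x_k)+T$ at each iteration, and rests on four quoted results:

- the equivalence of metric regularity with the Lipschitz-like property of the inverse;
- the Lyusternik–Graves perturbation theorem;
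- a lemma from [5] that moves the center of the perturbation;
- the set-valued fixed point theorem of Dontchev and Hager [8].

We use none of these. We work with $T$ alone and follow the distance $f(x)$ from $x$ to the solution set. Locally, a single inequality yields both

$$\operatorname{dist}(0,\mathcal D^k(x))\le\frac{f(x)}{1-\kappa\lambda}
\qquad\text{and}\qquad
f(x+d)\le\kappa\lambda\|d\|\quad(d\in\mathcal D^k(x)),$$

and convergence follows by combining them.

The ingredients have precedents. The successive approximation in Lemma 3.1 is the classical one of Lyusternik and Graves (see [9]), which also underlies [8]. Treating the subproblem through $T^{-1}$ follows [3, 4]. The distance to the solution set was used for monotone proximal methods by Luque [10] and Leventhal [11]. Steps bounded by a multiple of that distance are central to Fischer's framework [12], in which solvability of the subproblems is a hypothesis. Our contribution is to combine these ideas into a direct proof for Algorithm 1 with sharp constants.

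Section 2 states the assumptions and the basic inequality. Section 3 contains the proof. Section 4 tests the hypotheses on examples and is not needed for the proof. Section 5 concludes.

## 2 Notations and Preliminary Results

We write $\mathbb B_r(x)$ for the closed ball, $\operatorname{gph}T$ for the graph of $T$, and $T^{-1}(w):=\{x:w\in T(x)\}$. The distance to the empty set is $+\infty$.

Fix $(\bar x,\bar y)\in\operatorname{gph}T$ and positive numbers $r_{\bar x},r_{\bar y},\kappa,\lambda$. The following hypotheses hold throughout. All are among the standing assumptions of [7, Section 3].

**(H1)** $T$ is *metrically regular* on $\mathbb B_{r_{\bar x}}(\bar x)\times\mathbb B_{r_{\bar y}}(\bar y)$ with constant $\kappa$. That is, for all $(z,w)$ in this set,
$$\operatorname{dist}(z,T^{-1}(w))\le\kappa\operatorname{dist}(w,T(z)).$$

**(H2)** The set $G:=\operatorname{gph}T\cap(\mathbb B_{r_{\bar x}}(\bar x)\times\mathbb B_{r_{\bar y}}(\bar y))$ is closed.

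**(H3)** Each $g_k$ satisfies $g_k(0)=0$ and is $\lambda$-Lipschitz on a neighborhood $O$ of the origin that does not depend on $k$.

Suppose that $y\in Y$ and $r>0$ satisfy

$$r\le r_{\bar x},\qquad \mathbb B_r(0)\subseteq O,\qquad \|y-\bar y\|+\lambda r\le r_{\bar y}. \tag{2.1}$$

Put

$$\theta:=\kappa\lambda,\qquad f(x):=\operatorname{dist}(x,T^{-1}(y)),\qquad S_k(p):=T^{-1}(y-g_k(p)).$$

Thus $S_k(0)=T^{-1}(y)$, and $d\in\mathcal D^k(x)$ means $x+d\in S_k(d)$.

By (2.1), $y-g_k(p)\in\mathbb B_{r_{\bar y}}(\bar y)$ whenever $\|p\|\le r$. So for $z\in\mathbb B_r(\bar x)$ and $p,p'\in\mathbb B_r(0)$, (H1) and (H3) give the basic inequality

$$z\in S_k(p)\quad\Longrightarrow\quad \operatorname{dist}(z,S_k(p'))\le\kappa\|g_k(p)-g_k(p')\|\le\theta\|p-p'\|. \tag{2.2}$$

By (H2) and (H3), the relation $z\in S_k(p)$ is preserved under limits of pairs $(z,p)$ in $\mathbb B_r(\bar x)\times\mathbb B_r(0)$.

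## 3 Uniform Convergence Analysis

We first show that a short step exists.

**Lemma 3.1.** *Assume (H1)–(H3), (2.1) and $\theta<1$. If $\|x-\bar x\|+f(x)/(1-\theta)<r$, then for every $k$*

$$\operatorname{dist}(0,\mathcal D^k(x))\le\frac{f(x)}{1-\theta}.$$

*Proof.* Take any $\rho>f(x)$ with $\|x-\bar x\|+\rho/(1-\theta)\le r$. Starting from $p_0:=0$, we choose $p_1,p_2,\dots$ such that

$$x+p_{j+1}\in S_k(p_j),\qquad \|p_{j+1}-p_j\|<\theta^j\rho .$$

The point $p_1$ exists because $f(x)<\rho$. Once $p_1,\dots,p_j$ are chosen, they all have norm less than $\rho/(1-\theta)$. Hence (2.2) applies to $x+p_j\in S_k(p_{j-1})$ and gives

$$\operatorname{dist}(x+p_j,S_k(p_j))\le\theta\|p_j-p_{j-1}\|<\theta^j\rho,$$

so $p_{j+1}$ exists. The sequence $\{p_j\}$ is Cauchy. Its limit $d$ satisfies $\|d\|\le\rho/(1-\theta)$ and, by (H2), $x+d\in S_k(d)$. Now let $\rho\downarrow f(x)$. □

The next theorem is a semi-local convergence criterion.

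**Theorem 3.1.** *Assume (H1)–(H3) and (2.1). Let $\eta>1$ and $(\eta+1)\theta<1$, and put*

$$q:=\frac{\eta\theta}{1-\theta}<1,\qquad C:=\frac{\eta}{1-(\eta+1)\theta},\qquad U:=\{x:\ \|x-\bar x\|+Cf(x)<r\}.$$

*Then Algorithm 1 is well defined from every $x_0\in U$. Every sequence that it generates from $x_0$ converges to a solution $x^*$ of (1.1), and*

$$\|x_k-x^*\|\le Cq^kf(x_0). \tag{3.1}$$

*Proof.* Suppose that $x_k\in U$. Since $C\ge1/(1-\theta)$, Lemma 3.1 applies, so $\operatorname{dist}(0,\mathcal D^k(x_k))$ is finite. If this distance is positive, an admissible step exists because $\eta>1$. If it is zero, then $0\in\mathcal D^k(x_k)$ by (H2), since $\|x_k-\bar x\|<r$, and the zero step is admissible.

By the lemma, every admissible step satisfies

$$\|d_k\|\le\frac{\eta}{1-\theta}f(x_k)=C(1-q)f(x_k).$$

In particular $\|x_k-\bar x\|+\|d_k\|<r$. So (2.2), with $z=x_{k+1}$, $p=d_k$ and $p'=0$, gives

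$$f(x_{k+1})\le\theta\|d_k\|\le qf(x_k).$$

Together these yield $\|d_k\|+Cf(x_{k+1})\le Cf(x_k)$, whence $x_{k+1}\in U$. By induction the estimates hold for all $k$, and

$$\sum_{j\ge k}\|d_j\|\le Cf(x_k)\le Cq^kf(x_0).$$

Thus $\{x_k\}$ has a limit $x^*$ satisfying (3.1). The points $(x_{k+1},y-g_k(d_k))$ lie in the closed set $G$ and tend to $(x^*,y)$, because $\|g_k(d_k)\|\le\lambda\|d_k\|$. Hence $y\in T(x^*)$. □

The main theorem of [7] is a special case. Condition (3.2) below is the standing assumption (3.3) of that paper.

**Theorem 3.2** ([7, Theorem 3.1]). *Assume (H1)–(H3), let $\eta>1$, and put*

$$\bar r:=\min\Big\{\frac{2r_{\bar y}-r_{\bar x}\lambda}{2},\ \frac{r_{\bar x}(1-3\kappa\lambda)}{4\kappa}\Big\}.$$

*Let $\delta,\sigma>0$, and suppose that*

(a) $\delta\le\min\{r_{\bar x}/2,\ \bar r/(3\lambda),\ r_{\bar y}/(3\lambda),\ 1\}$,

(b) $(\eta+3)\kappa\lambda\le1$,

(c) $\sigma<\lambda\delta$.

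*Then there is $\hat\delta>0$ with the following property. For each $y\in\mathbb B_\sigma(\bar y)$ satisfying*

$$\lim_{x\to\bar x}\operatorname{dist}(y,T(x))=0 \tag{3.2}$$

*and each $x_0\in\mathbb B_{\hat\delta}(\bar x)$, Algorithm 1 is well defined and every sequence that it generates converges to a solution of (1.1).*

*Proof.* Choose $r\in(0,2\delta]$ with $\mathbb B_r(0)\subseteq O$. By (a) and (c), $r\le r_{\bar x}$ and $\sigma+\lambda r<3\lambda\delta\le r_{\bar y}$, so (2.1) holds. By (b), $(\eta+1)\theta<1$.

By (H1) and (3.2), $f(x)\to0$ as $x\to\bar x$. Since $f$ is a distance function, $f(\bar x)=0$ and $f(x)\le\|x-\bar x\|$. Hence $\mathbb B_{\hat\delta}(\bar x)\subseteq U$ for any positive $\hat\delta<r/(1+C)$, and Theorem 3.1 applies. □

The other assumptions of [7] are not needed. These include the regularity of $g_k(\cdot-\bar x)+T$, the bound $\kappa\lambda<1/6$, and the inclusion of a prescribed ball in $O$.

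Condition (3.2) is restrictive: together with (H2), it forces $y\in T(\bar x)$. Theorem 3.1 does not use it, and so gives uniformity over a whole ball of parameters.

**Corollary 3.1.** *Assume (H1)–(H3), $\eta>1$ and $(\eta+1)\kappa\lambda<1$.*

(i) *There are $\hat\delta,\sigma>0$ such that the conclusions of Theorem 3.1 hold for all $y\in\mathbb B_\sigma(\bar y)$ and all $x_0\in\mathbb B_{\hat\delta}(\bar x)$.*

(ii) *If $\delta>0$ satisfies (a), $\mathbb B_{2\delta}(0)\subseteq O$ and $(3\eta+2)\kappa\lambda\le2$, then any $\sigma\in(0,\lambda\delta)$ can be used in (i).*

*Proof.* For $\|y-\bar y\|\le\sigma\le r_{\bar y}$, (H1) gives $f(x_0)\le\|x_0-\bar x\|+\kappa\sigma$. So Theorem 3.1 applies as soon as

$$r\le r_{\bar x},\qquad \mathbb B_r(0)\subseteq O,\qquad \sigma+\lambda r\le r_{\bar y},\qquad (1+C)\hat\delta+C\kappa\sigma<r.$$

For (i), choose $r$ small, and then $\sigma$ and $\hat\delta$ small. For (ii), take $r=2\delta$. The first three conditions hold as in Theorem 3.2. The bound $(3\eta+2)\theta\le2$ says that $C\theta\le2$, so $C\kappa\sigma<C\theta\delta\le r$. The fourth condition therefore holds for small $\hat\delta$. □

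The case $\bar y=0$ of part (i) gives the local result [7, Corollary 3.1].

**Remark 3.1.** The proof in [7] sums a geometric series with ratio $Q=\eta\kappa\lambda/(1-3\kappa\lambda)$ and uses $Q/(1-Q)\le1$. That step needs $(2\eta+3)\kappa\lambda\le1$, whereas (b) gives only $Q\le1$. Theorem 3.2 covers the entire range (b). The smaller range is contained in that of Corollary 3.1(ii).

## 4 Numerical Experiment

The three examples can be checked by hand. The first uses the data of [7, Example 4.1], with recomputed constants.

**Example 4.1.** Let $X=Y=\mathbb R$, $T(x)=\{3x+1,4\}$ and $g_k(d)=-d/2$. Take $\eta=1.5$, $y=0.1$, $x_0=\bar x=-0.2$ and $\bar y=0.4$. Then (H1)–(H3) and (2.1) hold with $\kappa=1/3$, $\lambda=1/2$, $r=r_{\bar x}=0.3$ and $r_{\bar y}=0.5$.

Condition (3.2) fails, since the limit is $0.3$. However, $Cf(x_0)=9/35<r$, so Theorem 3.1 gives convergence with $q=0.3$. The iterates are $x_k=-0.3+0.1(-0.2)^k$.

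In the remaining examples, $X=\mathbb R^2$ has the maximum norm, $Y=\mathbb R$, $\bar x=0$ and $\bar y=0$. We write $x_k=(s_k,t_k)$ and $d=(u,v)$.

**Example 4.2** (the constants are sharp). Let $T(s,t)=\{s\}$, $y=0$, $\kappa=1$ and $g_k(d)=(-1)^k\lambda\|d\|$, where $0<\lambda<1$. Suppose that $s_k=(-1)^ke_k$ with $e_k>0$. Then $d\in\mathcal D^k(x_k)$ means

$$u=(-1)^{k+1}(e_k+\lambda\|d\|).$$

This forces $\|d\|\ge e_k/(1-\lambda)$, and every such norm is attained by a step with $v=\|d\|$. The admissible step with $v=\|d\|=\eta e_k/(1-\lambda)$ gives $e_{k+1}=qe_k$.

Start from $x_0=(e_0,0)$. If $(\eta+1)\kappa\lambda<1$, then (3.1) holds with equality. Otherwise $q\ge1$ and $t_k\to\infty$, however small $e_0>0$ is.

**Example 4.3** (condition (3.2) cannot simply be deleted from Theorem 3.2). Let $T$ have the closed graph with two branches

$$\{((s,t),100s):t\le2.05\}\ \cup\ \{((s,t),0.3):t\ge2.05\},$$

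and let $g_k(u,v)=v$ and $O=X$. Take

$$\kappa=0.01,\quad \lambda=1,\quad r_{\bar x}=2,\quad r_{\bar y}=4,\quad \eta=97,\quad \delta=1,\quad y=\sigma=0.9.$$

Varying $s$ alone shows that $T$ and $g_k+T$ are metrically regular with constant $\kappa$ on $\mathbb B_2(0)\times\mathbb B_4(0)$. Here $\bar r=3$, and (a)–(c) hold. Condition (3.2) holds with $\bar y$ in place of $y$, but fails for $y$. Consider the divergent sequence

$$x_0=\bar x,\qquad x_1=(0.001,\,0.8),\qquad x_k=(0.002,\,0.6k+0.3)\quad(k\ge2).$$

Its steps belong to $\mathcal D^k(x_k)$ and have lengths $0.8,\,0.7,\,0.6,\,0.6,\dots$. They are all admissible:

- For $k=0,1,2$, the residual $e_k:=y-100s_k$ equals $0.9,\,0.8,\,0.7$. A step onto the first branch has $100u+v=e_k$, and hence norm at least $e_k/101$. A step onto the second has norm at least $0.55$. In all three cases $\|d_k\|\le97e_k/101$.
- For $k\ge3$, a step has $v\le-0.05$ or $v=0.6$. Its norm is at least $0.05$, and $0.6\le97\cdot0.05$.

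So without (3.2), some further restriction such as those in Corollary 3.1 is necessary.

## 5 Concluding Remarks

The theorem of [7] follows from inequality (2.2), used once to construct a short step and once to show that every admissible step reduces the distance to the solution set. Under (H1)–(H3), with $\eta>1$ and $(\eta+1)\kappa\lambda<1$, the same argument gives an explicit region of attraction and a sharp error bound. As $\eta\downarrow1$, the threshold for $\lambda$ tends to $1/(2\kappa)$, the bound under which [3] obtains one convergent sequence.
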